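# Sharp Global Limits of Cost Manipulation in Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far an attacker can move the optimal policy $u=Kx+k$ of a discounted Linear-Quadratic-Gaussian (LQG) agent by falsifying its cost parameters. Huang and Zhu proved a linear bound for small falsifications, with constants that deteriorate with the closed-loop stability margin. We prove bounds that hold for every relative falsification below $100\%$, involve no stability margin, and have optimal constants.

Our main result concerns the offset $k$. Its relative sensitivity is at most an explicit ratio $\Lambda_n(\gamma)$ of elliptic integrals, which depends only on the state dimension $n$ and the discount factor $\gamma$. This ratio has order $\min\{n,\log\frac{e}{1-\gamma}\}$. With two or more inputs, it is the exact best constant for every even $n$ and every $\gamma$. For the gain $K$ we give a sharp worst-case bound and a two-sided estimate valid for every plant and every attack. We also construct plants on which a falsification of relative size $\sin(\pi/n)$ essentially reverses the offset.

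## I. Introduction

A reinforcement learning (RL) agent infers what to optimize from the cost signals it receives. An attacker who corrupts these signals can change the learned controller without touching the plant. To assess this threat, one needs to know how much change a given amount of falsification can produce.

Huang and Zhu [1] studied this question for the stage cost $x'Dx+d'x+r+u'Eu$. Their Theorems 1 and 2, combined in their inequality (20), show that the optimal pair $(K,k)$ is locally Lipschitz in $(D,E,d)$. Their constants involve the transient growth and stability margin of the closed loop, its resolvent, and powers of the norm of the Riccati solution. They give no matching attack.

We replace this estimate by global and sharp ones. Let $\epsilon<1$ be the relative falsification of $(D,E)$, let $P$ be the Riccati solution, and let $G=E+\gamma B'PB$. For $D\succ0$ we prove

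$$
\Delta K'G\,\Delta K\preceq\frac{\epsilon^2}{1-\epsilon^2}(P-D),\qquad
\|\Delta k\|_G\le\frac{\Lambda_n(\gamma)\,\epsilon\,\|k\|_G+\frac{\sqrt\gamma}{2}\|\Delta d\|_{D^{-1}}}{1-\epsilon}.
$$

We also show that $\|k\|_G\le\frac{\sqrt\gamma}{2}\|d\|_{D^{-1}}$. Since $G\succeq E$, the change in the offset is bounded independently of $A$ and $B$. A corollary covers singular $D$ under the observability assumption of [1].

The constant $\Lambda_n(\gamma)$ comes from an extremal problem for rational functions, which we solve exactly for even $n$. For odd $n$ we determine the best constant only to within a factor $1+1/n$.

**Related works:** Cost poisoning of a linear quadratic learner was formulated in [2] and analyzed in [1]. Perturbation bounds for the Riccati equation appear in [3]–[6]. More recently, Jadbabaie, Shah and Sinclair [7] treated perturbations of both cost matrices, and Newton, Balzano and Seiler [8] gave a frequency-domain bound. These results are local and have plant-dependent constants. They also allow $(A,B)$ to vary, which we do not. Slutzky et al. [9] give a Lipschitz bound for $D\mapsto K$ on $\{D\succeq0:\|D\|_{\mathrm F}\le1\}$, assuming that $\|A\|$ is sufficiently far below one. The bounds in [3]–[9] do not address the offset.

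Several of our tools are classical. Theorem 1 adapts the Kantorovich-type bound for projection in a wrong inner product [10]. Degree-dependent bounds for the Hilbert transform of a rational function go back to Anderson and Green [11]. In Proposition 2, the usual Hankel singular value estimate [12] would give the constant $2n+1$. Our proof of the exact constant uses the idea of Clark measures [13], and its extremal functions are of Zolotarev type [14], [15]. Lemma 2 is an integral counterpart of the polarization theorem in [16].

**Notation:** $M'$ is the transpose and $M^{\mathsf H}$ the conjugate transpose. The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_{\mathrm F}$ is Frobenius, and $\|v\|_M^2=v'Mv$. True quantities are unmarked, falsified ones carry a dagger, and $\Delta M=M^\dagger-M$. The unit circle is $\mathbb T$, with normalized arc length $\sigma$. For $|a|<1$, put $b_a(\zeta)=(\zeta-a)/(1-\bar a\zeta)$. "Analytic" means analytic near the closed unit disc.

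**Organization of the paper:** Section II gives the setting. Section III proves the upper bounds, and Section IV constructs matching attacks. Section V revisits the example of [1]. The Appendix solves the extremal problem.

## II. Discounted LQG: Preliminaries and Background

The plant is $x_{t+1}=Ax_t+Bu_t+Cw_t$, with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and i.i.d. centered Gaussian noise. The discount factor is $\gamma\in(0,1)$, and the stage cost is

$$
c(x,u)=z'Wz+d'x+r,\qquad z=(x,u).
$$

The setting of [1] is $W=\operatorname{diag}(D,E)$. We also allow cross terms. Put $\kappa=\sqrt\gamma$, $\mathsf A=\kappa A$ and $\mathsf B=\kappa B$.

**Assumption 1.** The pair $(\mathsf A,\mathsf B)$ is stabilizable.

**Definition 1.** A symmetric $W$ is *regular* if there are $P=P'$, $K$ and $G\succ0$ such that $F=\mathsf A+\mathsf BK$ is Schur stable and, for all $z=(x,u)$,

$$
z'Wz+(\mathsf Ax+\mathsf Bu)'P(\mathsf Ax+\mathsf Bu)=x'Px+\|u-Kx\|_G^2. \tag{1}
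$$

This says that $P$ is the stabilizing solution of the discounted Riccati equation. We use the following standard facts [17].

- The triple $(P,K,G)$ is unique.
- Every $W\succ0$ is regular, with $P\succ0$. So is $\operatorname{diag}(D,E)$ when $D\succeq0$, $E\succ0$ and $(A,D^{1/2})$ is observable.
- The regular matrices form an open set, on which $(P,K,G)$ is smooth by the implicit function theorem.

Define the analytic functions

$$
X(\zeta)=\zeta(I-\zeta F)^{-1}\mathsf B,\qquad U=I+KX,\qquad T=\begin{bmatrix}X\\U\end{bmatrix}.
$$

The optimal policy is $u=Kx+k$, where $k=-\frac\gamma2G^{-1}B'h$ and $h=d+\gamma(A+BK)'h$, as in [1]. Equivalently,

$$
k=-\tfrac12G^{-1}X(\kappa)'d. \tag{2}
$$

We use (2) to define $k$ for every regular $W$.

A *trajectory* is a square-summable sequence $z_t=(x_t,u_t)$ with $x_{t+1}=\mathsf Ax_t+\mathsf Bu_t$. Summing (1) along a trajectory gives

$$
\sum_{t\ge0} z_t'Wz_t=x_0'Px_0+\sum_{t\ge0}\|u_t-Kx_t\|_G^2. \tag{3}
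$$

**Definition 2.** Let $W\succ0$. A falsification has *level* $\epsilon\in[0,1)$ if $-\epsilon W\preceq\Delta W\preceq\epsilon W$.

This range cannot be enlarged, since $\epsilon=1$ permits $W^\dagger=0$. By (3), $v'Gv$ is the least cost of a trajectory with $x_0=0$ and $u_0=v$. Hence, at level $\epsilon$,

$$
(1-\epsilon)G\preceq G^\dagger\preceq(1+\epsilon)G. \tag{4}
$$

The same comparison holds for $P$ and $P^\dagger$. The first identity of the next lemma is Kalman's return difference identity.

**Lemma 1.** Let $W$ and $W^\dagger$ be regular, and put $R=I-\Delta K\,X$ and $\tilde R=I+\Delta K\,X^\dagger$. Then $T^{\mathsf H}WT=G$ on $\mathbb T$. Moreover, $T=T^\dagger R$ and $T^\dagger=T\tilde R$.

*Proof.* We have $X=\zeta(\mathsf AX+\mathsf BU)$. Insert $z=T(\zeta)v$ in the Hermitian extension of (1). On $\mathbb T$ the two terms containing $P$ cancel, which gives the first identity.

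Next, $U=K^\dagger X+R$, so $X=\zeta(F^\dagger X+\mathsf BR)$. Thus $X=X^\dagger R$ and $U=U^\dagger R$. Exchanging the two costs gives the last identity. ∎

## III. Fundamental Limits Under Manipulated Cost Parameters

As in [1], the deceived agent adopts the optimal policy for $(W^\dagger,d^\dagger)$. We ask three questions:

1. How far can a falsification of level $\epsilon$ move the gain?
2. How far can it move the offset?
3. Are the resulting limits attained?

This section answers the first two, and Section IV answers the third.

### A. Limits on the Gain

For trajectories, write $\langle z,y\rangle=\sum_t z_t'Wy_t$ and $|z|^2=\langle z,z\rangle$. A subscript $\dagger$ means that $W^\dagger$ is used instead. Let $x'P_{K^\dagger}x$ be the true quadratic cost of the trajectory generated by $K^\dagger$ from $x$.

**Theorem 1.** Every falsification of level $\epsilon$ satisfies

$$
\Delta K'G\,\Delta K\preceq P_{K^\dagger}-P\preceq\frac{\epsilon^2}{1-\epsilon^2}P.
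$$

If neither $W$ nor $W^\dagger$ has cross terms, the last $P$ can be replaced by $P-D$.

*Proof.* Let $z$ and $z^\dagger$ be the trajectories generated from $x$ by $K$ and $K^\dagger$. The difference $y=z^\dagger-z$ has initial state zero, so optimality gives $\langle z,y\rangle=0=\langle z^\dagger,y\rangle_\dagger$. Therefore

$$
|y|^2=\langle z^\dagger,y\rangle-\langle z^\dagger,y\rangle_\dagger\le\epsilon|z^\dagger||y|,\qquad |z^\dagger|^2=|z|^2+|y|^2.
$$

It follows that $x'(P_{K^\dagger}-P)x=|y|^2\le\frac{\epsilon^2}{1-\epsilon^2}x'Px$. The left inequality follows from (3) applied to $z^\dagger$.

Without cross terms, omit the initial-state term from both inner products. The argument is unchanged, and now $|z|^2=x'(P-D)x$. ∎

Theorem 1 is a worst-case bound. The next theorem determines the effect of each individual attack. Define the following linear functions of $\Delta W$:

$$
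Y=\sum_{t\ge0}(F')^t\begin{bmatrix}I\\K\end{bmatrix}'\Delta W\begin{bmatrix}I\\K\end{bmatrix}F^t,\qquad
\dot K=-G^{-1}\Big([0\ \ I]\,\Delta W\begin{bmatrix}I\\K\end{bmatrix}+\mathsf B'YF\Big).
$$

**Theorem 2.** Let $\Sigma\succeq0$ satisfy $F\Sigma F'\preceq\Sigma$; the choice $\Sigma=P^{-1}$ is always allowed. Put $\|M\|_{G,\Sigma}=\|G^{1/2}M\Sigma^{1/2}\|_{\mathrm F}$. Every falsification of level $\epsilon$ satisfies

$$
\frac{\|\dot K\|_{G,\Sigma}}{1+\epsilon}\le\|\Delta K\|_{G,\Sigma}\le\frac{\|\dot K\|_{G,\Sigma}}{1-\epsilon}.
$$

*Proof.* Let $z$ be the true optimal trajectory from $x$, with states $x_t=F^tx$. For $v\in\ell_2$, let $y(v)$ be the trajectory from zero under the feedback $K$ with additive input $v$. Every trajectory from $x$ has the form $z+y(v)$.

By (3), $|y(v)|^2=\sum_t\|v_t\|_G^2$ and $\langle z,y(v)\rangle=0$. Summing the responses to the individual impulses $v_t$ gives

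$$
\langle z,y(v)\rangle_\dagger=\sum_tz_t'\,\Delta W\,y_t(v)=-\sum_tv_t'G\dot Kx_t.
$$

Applying (3) to $W^\dagger$, we obtain

$$
\sum_t\|\Delta Kx_t\|_{G^\dagger}^2=|z|_\dagger^2-x'P^\dagger x=\max_v\Big\{2\sum_tv_t'G\dot Kx_t-|y(v)|_\dagger^2\Big\}.
$$

Put $s=\sum_t\|\dot Kx_t\|_G^2$. The maximum lies between $s/(1+\epsilon)$ and $s/(1-\epsilon)$. By (4), $\sum_t\|\Delta Kx_t\|_G^2$ then lies between $s/(1+\epsilon)^2$ and $s/(1-\epsilon)^2$.

Now sum over the columns $x$ of $(\Sigma-F\Sigma F')^{1/2}$, and use $\sum_tF^t(\Sigma-F\Sigma F')(F')^t=\Sigma$. This proves the estimate. Finally, (1) gives $F'PF\preceq P$, which is equivalent to $FP^{-1}F'\preceq P^{-1}$. ∎

### B. Limits on the Offset

For a modulus $\kappa\in(0,1)$, the complete elliptic integrals and the nome are

$$
\mathcal K(\kappa)=\int_0^{\pi/2}\frac{d\theta}{\sqrt{1-\kappa^2\sin^2\theta}},\qquad
\mathcal K_c(\kappa)=\mathcal K\big(\sqrt{1-\kappa^2}\big),\qquad
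q=e^{-\pi\mathcal K_c(\kappa)/\mathcal K(\kappa)}.
$$

The nome increases from $0$ to $1$ with the modulus. For $\kappa=\sqrt\gamma$, let $\ell=\ell_n$ be the modulus whose nome is $q^{n+1}$. Define

$$
\Lambda_n=\Lambda_n(\gamma)=\frac{\mathcal K(\kappa)}{\mathcal K(\ell)}=(n+1)\frac{\mathcal K_c(\kappa)}{\mathcal K_c(\ell)}. \tag{5}
$$

**Remark 1.** By (5), $\Lambda_n$ increases with $n$ and $\Lambda_n/(n+1)$ decreases. Also $\Lambda_n\to n+1$ as $\gamma\to1$, and $\Lambda_n\to\frac2\pi\mathcal K(\kappa)$ as $n\to\infty$. We have $\ell\le\kappa$ and $\mathcal K\ge\pi/2$, and one of $\mathcal K(\ell),\mathcal K_c(\ell)$ is at most $\mathcal K(1/\sqrt2)<1.86$. Hence

$$
0.84\le\frac{\Lambda_n(\gamma)}{\min\{n+1,\frac2\pi\mathcal K(\kappa)\}}\le1.
$$

By Wallis' inequalities, $\frac2\pi\mathcal K(\kappa)=\sum_j\binom{2j}{j}^2(\gamma/16)^j$ lies between $1+\frac14\log\frac1{1-\gamma}$ and $1+\frac1\pi\log\frac1{1-\gamma}$.

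We first express the sensitivity of the offset as a Cauchy integral.

**Proposition 1.** Let $W$ be regular and keep $d$ fixed. The derivative $\dot k$ of $k$ with respect to $W$, in a symmetric direction $Z$, satisfies

$$
G\dot k=-\Big(\int_{\mathbb T}\frac{T^{\mathsf H}ZT}{1-\kappa\zeta}\,d\sigma\Big)k. \tag{6}
$$

*Proof.* For any regular $W^\dagger$ and $d^\dagger=d$, Lemma 1 and (2) give

$$
Gk=R(\kappa)'G^\dagger k^\dagger,\qquad G^\dagger k^\dagger=\tilde R(\kappa)'Gk. \tag{7}
$$

On $\mathbb T$, Lemma 1 also gives $T^{\mathsf H}\Delta W\,T^\dagger=R^{\mathsf H}G^\dagger-G\tilde R$. The functions $R$ and $\tilde R$ are analytic with real Taylor coefficients, and $\tilde R(0)=I$. Integrating term by term,

$$
\int_{\mathbb T}\frac{T^{\mathsf H}\Delta W\,T^\dagger}{1-\kappa\zeta}\,d\sigma=R(\kappa)'G^\dagger-G.
$$

By (7), this real matrix maps $k^\dagger$ to $-G\Delta k$. Take $\Delta W=sZ$, divide by $s$, and let $s\to0$. ∎

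The next proposition is the central estimate. Its proof is in Appendix B.

**Proposition 2.** Let $|\alpha_1|,\dots,|\alpha_n|<1$. On $\mathbb T$, let $f=p/\prod_{j=1}^n|1-\bar\alpha_j\zeta|^2$, where $p$ is a complex trigonometric polynomial of degree at most $n$. Then

$$
\Big|\int_{\mathbb T}\frac{f}{1-\kappa\zeta}\,d\sigma\Big|\le\Lambda_n\max_{\mathbb T}|f|. \tag{8}
$$

For even $n$, there are points $0<a_1<\dots<a_n<\kappa$ such that equality holds for $f=\Theta_o/\Theta_e$, where

$$
\Theta_o=\prod_{j\text{ odd}}b_{a_j},\qquad\Theta_e=\prod_{j\text{ even}}b_{a_j}.
$$

These functions satisfy $\Theta_o(\kappa)\ge\Theta_e(\kappa)=\sqrt{\ell/\kappa}$.

Put $\|d\|_\circ=\|(d,0)\|_{W^{-1}}$. Without cross terms, this equals $\|d\|_{D^{-1}}$.

**Theorem 3.** Every falsification of level $\epsilon$, with arbitrary $\Delta d$, satisfies

$$
\|\Delta k\|_G\le\frac{\Lambda_n(\gamma)\,\epsilon\,\|k\|_G+\frac\kappa2\|\Delta d\|_\circ}{1-\epsilon}. \tag{9}
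$$

Moreover, $\|k\|_G\le\frac\kappa2\|d\|_\circ$. If $m=1$, then $\Lambda_n(\gamma)$ can be replaced by $1$.

*Proof.* The function $G^{-1/2}X(\zeta)'d=G^{-1/2}T(\zeta)'(d,0)$ is analytic and vanishes at $0$. On $\mathbb T$, the matrix $W^{1/2}TG^{-1/2}$ is an isometry by Lemma 1, so this function has norm at most $\|d\|_\circ$. The Schwarz lemma and (2) give $\|k\|_G\le\frac\kappa2\|d\|_\circ$.

Apply this bound to the pair $(W^\dagger,\Delta d)$, and use (4) together with $W^\dagger\succeq(1-\epsilon)W$. The contribution of $\Delta d$ to $k^\dagger$ has $G$-norm at most $\frac\kappa2\|\Delta d\|_\circ/(1-\epsilon)$. Since the offset is linear in $d$, it remains to treat $\Delta d=0$.

For $s\in[0,1]$, let $W_s=W+s\Delta W$, and mark the corresponding quantities with the subscript $s$. On $\mathbb T$,

$$
\tilde R_s^{\mathsf H}G\tilde R_s=T_s^{\mathsf H}WT_s\preceq(1-s\epsilon)^{-1}G_s.
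$$

The maximum principle gives $\|G^{1/2}\tilde R_s(\kappa)G_s^{-1/2}\|\le(1-s\epsilon)^{-1/2}$. Hence, by (7),

$$
\|k_s\|_{G_s}\le(1-s\epsilon)^{-1/2}\|k\|_G. \tag{10}
$$

For real unit vectors $v_1,v_2$, consider

$$
f=v_1'G_s^{-1/2}T_s^{\mathsf H}\,\Delta W\,T_sG_s^{-1/2}v_2.
$$

Since $\pm\Delta W\preceq\frac{\epsilon}{1-s\epsilon}W_s$, we have $|f|\le\frac{\epsilon}{1-s\epsilon}$ on $\mathbb T$. The entries of $\det(I-\zeta F_s)\,T_s(\zeta)$ are polynomials of degree at most $n$, so Proposition 2 applies to $f$. Together with (6), it gives

$$
\Big\|\frac{dk_s}{ds}\Big\|_{G_s}\le\frac{\Lambda_n\epsilon}{1-s\epsilon}\|k_s\|_{G_s}.
$$

By (4) and (10), $\|dk_s/ds\|_G\le\Lambda_n\epsilon(1-s\epsilon)^{-2}\|k\|_G$. Integration over $[0,1]$ proves (9).

If $m=1$, then both $f$ and its Cauchy integral are real. That integral therefore equals $\int f\operatorname{Re}\frac1{1-\kappa\zeta}\,d\sigma$. The weight is a probability density, so the constant $1$ suffices. ∎

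We now state the bounds in the norms of [1], under its hypotheses. Let $P_j$ be the optimal $j$-step cost matrix for $(\mathsf A,\mathsf B,W)$, with $P_0=0$.

**Corollary 1.** Let $W=\operatorname{diag}(D,E)$ with $D\succeq0$, $E\succ0$ and $(A,D^{1/2})$ observable. Put

$$
\mu=\tfrac12\min\{\lambda_{\min}(E),\ \lambda_{\min}(P_n)/n\}>0.
$$

If $D\succ0$, one may instead take $\mu=\lambda_{\min}(W)$. Whenever $\epsilon=\max\{\|\Delta D\|,\|\Delta E\|\}/\mu<1$, the matrix $W^\dagger$ is regular and

$$
\|\Delta K\|\le\frac{\epsilon}{\sqrt{1-\epsilon^2}}\sqrt{\frac{\|P\|}{\lambda_{\min}(E)}},\qquad
\|\Delta k\|\le\frac{\kappa\,\big(\Lambda_n\epsilon\|d\|+\|\Delta d\|\big)}{2(1-\epsilon)\sqrt{\mu\,\lambda_{\min}(E)}}. \tag{11}
$$

*Proof.* If $W\succeq\mu I$, apply Theorems 1 and 3 and use $G\succeq E$.

In general we use a storage function, as in [18]. Add $(\mathsf Ax+\mathsf Bu)'S(\mathsf Ax+\mathsf Bu)-x'Sx$ to both costs. By (1) and (2), this subtracts $S$ from the Riccati solutions. It preserves regularity, $G$, $\Delta W$ and both policies.

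Take $S=\frac1{2n}\sum_{j=0}^{n-1}P_j\succeq0$. Bellman's recursion gives

$$
z'Wz+(\mathsf Ax+\mathsf Bu)'P_j(\mathsf Ax+\mathsf Bu)\ge x'P_{j+1}x.
$$

Summing over $j<n$ shows that the new true quadratic cost is at least $\frac12z'Wz+\frac1{2n}x'P_nx\ge\mu\|z\|^2$. Observability gives $P_n\succ0$. Theorems 1 and 3 now apply, and $0\preceq P-S\preceq P$. ∎

## IV. Attacks That Attain the Limits

All attacks in this section stay within the model of [1]: neither cost has cross terms. Put $J=\begin{bmatrix}0&1\\1&0\end{bmatrix}$, and let $e_1,e_2$ be the standard basis of $\mathbb R^2$.

### A. A Family of Two-Input Plants

Let $n$ be even and $0<a_1<\dots<a_n<\kappa$. Take $\mathsf A=\operatorname{diag}(1/a_j)$. Let row $j$ of $\mathsf B$ be $\beta_j'$, where $\beta_j=e_1$ for even $j$ and $\beta_j=e_2$ for odd $j$. This pair is controllable.

For $W=\operatorname{diag}(0,E)$ with $E\succ0$, put

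$$
\Pi=\sum_{t\ge1}\mathsf A^{-t}\mathsf BE^{-1}\mathsf B'\mathsf A^{-t}\succ0.
$$

Then $\mathsf A\Pi\mathsf A=\Pi+\mathsf BE^{-1}\mathsf B'$, so $\Pi^{-1}$ solves the Riccati equation $P=\mathsf A(P^{-1}+\mathsf BE^{-1}\mathsf B')^{-1}\mathsf A$. Thus $W$ is regular, with

$$
P=\Pi^{-1},\qquad F=\Pi\mathsf A^{-1}\Pi^{-1},\qquad K=-E^{-1}\mathsf B'\mathsf A^{-1}\Pi^{-1}. \tag{12}
$$

The eigenvalues of $A+BK$ are $a_j/\kappa<1$, so the undiscounted closed loop is stable too.

We use $D=0$ only for computing. By smoothness, $G$, $k$ and $\dot k$ change arbitrarily little when $D=0$ is replaced by $D=\eta I$ with $\eta>0$ small. Rescaling the state then gives $D=I$ without changing them further.

### B. Optimality of the Constants

**Theorem 4.** Fix $\gamma\in(0,1)$. The following statements hold already for instances with $D=I$ and $E=I$.

1. For all $\epsilon\in(0,1)$ and $s>0$, there is a family of instances and level-$\epsilon$ attacks along which $\|P-D\|\to s^2$ and $\|\Delta K\|\to\epsilon s/\sqrt{1-\epsilon^2}$. Thus Theorem 1 is sharp at every level.
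2. For every $\epsilon$, the coefficient of $\|\Delta d\|_\circ$ in (9) is optimal. So is the constant $1$ for $m=1$.
3. For even $n$ and $m\ge2$, inequality (9) becomes false if $\Lambda_n(\gamma)$ is replaced by any smaller number, even when only $E$ is falsified.
4. For $n,m\ge2$, there is an instance with $\|d\|\le1$ on which, for all small $\epsilon$, an attack on $D$ alone with $\|\Delta D\|\le\epsilon$ achieves $\|\Delta k\|\ge c\kappa\Lambda_n\epsilon$. Here $c>0$ is an absolute constant. Thus the offset bound in (11) has the optimal order in $n$ and $\gamma$.

*Proof.* Dimensions can be increased by appending decoupled states with zero dynamics, or inputs that do not affect the state.

1) For large $M$, take

$$
\mathsf A=\begin{bmatrix}0&0\\sM&0\end{bmatrix},\quad
\mathsf B=\begin{bmatrix}1/M&0\\0&M\end{bmatrix},\quad
\Delta E=\epsilon\begin{bmatrix}-\epsilon&\sqrt{1-\epsilon^2}\\\sqrt{1-\epsilon^2}&\epsilon\end{bmatrix},\quad\Delta D=0.
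$$

Then $\|\Delta E\|=\epsilon$. The second state does not influence the future. So both gains have zero second column, $P=\operatorname{diag}(p,1)$ and $P^\dagger=\operatorname{diag}(p^\dagger,1)$, with $p^\dagger\le2p$.

At $x=e_1$, the true agent minimizes $u'u+pu_1^2/M^2+M^2(s+u_2)^2$. Hence $p=1+s^2M^2/(1+M^2)$, and $u\to(0,-s)$ as $M\to\infty$. For the deceived agent, $u_2\to-s$ as well, while

$$
u_1\to sE^\dagger_{12}/E^\dagger_{11}=\epsilon s/\sqrt{1-\epsilon^2}.
$$

2) Take $W^\dagger=(1-\epsilon)W$. If $\Delta d=0$, then $\Delta k=\frac{\epsilon}{1-\epsilon}k$. If instead $n=m=1$, $A=0$ and $d=0$, then

$$
\|\Delta k\|_G=\frac{\kappa|\Delta d|}{2(1-\epsilon)}\cdot\frac{|\mathsf B|}{\sqrt{1+\mathsf B^2}}.
$$

Let $\mathsf B\to\infty$.

3) Use the plant of Section IV-A with the points of Proposition 2, and with $D=0$, $E=I$. It splits into two single-input problems. In each of them, (12) gives

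$$
U(\zeta)=\frac{\det(I-\zeta\mathsf A)}{\det(I-\zeta F)}=\prod_j\frac{-b_{a_j}(\zeta)}{a_j},
$$

where $j$ runs over the states of that problem. Since $U^{\mathsf H}U=G$ on $\mathbb T$, the full plant satisfies $UG^{-1/2}=\pm\operatorname{diag}(\Theta_e,\Theta_o)$.

For $Z=\operatorname{diag}(0,J)$, the $(1,2)$ entry of $G^{-1/2}T^{\mathsf H}ZTG^{-1/2}$ is therefore $\Theta_o/\Theta_e$. As $X(\kappa)$ has rank two, we can choose $d$ so that $G^{1/2}k=e_2$. Propositions 1 and 2 then give $\|\dot k\|_G\ge\Lambda_n\|k\|_G$.

Pass to $D=I$ with an arbitrarily small loss. The attack $\Delta E=\epsilon J$ has level $\epsilon$, and letting $\epsilon\to0$ proves the claim.

4) Let $\nu\ge0$ be the largest even integer with $\nu\le n-2$ and $q^\nu\ge\frac12$. Take $\Theta_e,\Theta_o$ from Proposition 2 in degree $\nu$.

For real $a$, the factor $b_a$ has the orthogonal realization $\begin{bmatrix}a&\sqrt{1-a^2}\\\sqrt{1-a^2}&-a\end{bmatrix}$. Cascading such sections realizes $\zeta\operatorname{diag}(\Theta_e,\Theta_o)$ with $\nu+2$ states, a Schur stable $\mathsf A$, and an output $Ox$ that satisfies

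$$
\|Ox\|^2+\|\mathsf Ax+\mathsf Bu\|^2=\|x\|^2+\|u\|^2.
$$

For $D=O'O$ and $E=I$, identity (1) thus holds with $P=I$, $K=0$ and $G=2I$. Take $d=O'e_2$ and $Z=\operatorname{diag}(O'JO,0)$. Then $k=-\frac\kappa4\Theta_o(\kappa)e_2$, and (6) gives

$$
\|\dot k\|=\tfrac\kappa8\Lambda_\nu\Theta_o(\kappa)\ge\tfrac\kappa8\Lambda_\nu\sqrt{\ell_\nu/\kappa}.
$$

By (16), $\ell_\nu/\kappa\ge q^{\nu/2}/4\ge1/6$. To compare $\Lambda_\nu$ with $\Lambda_n$, use Remark 1. If $n\le\nu+3$, then $\Lambda_n\le4\Lambda_\nu$. Otherwise $q^{\nu+2}<\frac12$, so $\mathcal K(\ell_{\nu+2})$ is bounded by an absolute constant, and

$$
\Lambda_n\le\tfrac2\pi\mathcal K(\ell_{\nu+2})\Lambda_{\nu+2}\le\tfrac6\pi\mathcal K(\ell_{\nu+2})\Lambda_\nu.
$$

Finally, replace $D$ by $O'O+\eta I$ with $\eta$ small, and change state coordinates to make $D=I$. In the new coordinates, $\|d\|\le1$ and $\|Z\|\le1$. ∎

**Remark 2.** For odd $n$ and $m\ge2$, the best constant in (9) lies in $[\Lambda_{n-1},\Lambda_n]$, and $\Lambda_n\le(1+1/n)\Lambda_{n-1}$. The attacks in part 3 have $\epsilon\to0$. For $m\ge2$, we do not claim that the first term of (9) is attained at each fixed $\epsilon$.

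### C. Reversing the Offset

Suppose that $\Delta d=0$ and $k\ne0$. If an attack achieves $k'Gk^\dagger\le0$, then $\|\Delta k\|_G\ge\|k\|_G$. By Theorem 3, its level is at least $1/(n+2)$. A level of this order can be enough.

**Theorem 5.** Let $n\ge4$ be even, $\epsilon=\sin(\pi/n)$ and $E^\dagger=I+\epsilon J$. For every $\eta>0$, there are $\gamma<1$, a controllable two-input plant with $n$ states, and a cost with $D=I$, $E=I$ for which falsifying only $E$ gives

$$
\|k\|=1,\qquad\|k^\dagger+(E^\dagger)^{-1}k\|<\eta.
$$

*Proof.* In Section IV-A, take $D=0$, $a_j=1-\delta^j$ and $\kappa=1-\delta^{n+1}$. We have $X(\kappa)=\kappa(I-\kappa\mathsf A)^{-1}\mathsf BU(\kappa)$. So we can choose $d$, independently of $E$, such that $k=G^{-1}U(\kappa)'e_1$ for every $E\succ0$.

Put $L=\Pi(I-\kappa\mathsf A^{-1})$ and $c_{ij}=\beta_i'E^{-1}\beta_j$. By (12),

$$
U(\kappa)=I-\kappa E^{-1}\mathsf B'\mathsf A^{-1}L^{-1}\mathsf B,\qquad
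L_{ij}=c_{ij}\,a_ia_j\frac{1-\kappa a_j}{1-a_ia_j}.
$$

As $\delta\to0$, $L$ tends to the invertible lower triangular matrix $L_0$ with entries $c_{ij}$ for $i>j$ and diagonal entries $c_{ii}/2$. Hence $P=(I-\kappa\mathsf A^{-1})L^{-1}\to0$ and $G\to E$. Moreover,

$$
U(\kappa)\to I-E^{-1}\mathsf B'L_0^{-1}\mathsf B=H_n\cdots H_1,\qquad H_j=I-\frac{2E^{-1}\beta_j\beta_j'}{c_{jj}}.
$$

To check the equality, write $H_n\cdots H_1v=v-E^{-1}\sum_j\beta_jt_j$. Applying the reflections one at a time gives $\frac12c_{ii}t_i=\beta_i'v-\sum_{j<i}c_{ij}t_j$, which is the system $L_0t=\mathsf Bv$.

The product equals $(H_2H_1)^{n/2}$. For $E=I$, we have $-H_2H_1=I$. For $E^\dagger$,

$$
-H_2H_1=\begin{bmatrix}1&2\epsilon\\-2\epsilon&1-4\epsilon^2\end{bmatrix}.
$$

This matrix has the distinct eigenvalues $e^{\pm2\pi i/n}$, so its $(n/2)$-th power is $-I$. Therefore $k\to(-1)^{n/2}e_1$ and $k^\dagger\to-(-1)^{n/2}(E^\dagger)^{-1}e_1$. Fix a small $\delta$, pass to $D=I$, and rescale $d$ so that $\|k\|=1$. ∎

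## V. Numerical Example

The vehicle in [1] has $n=6$, $\gamma=0.9$, $D=I$ and $E=I/2$. Here $\Lambda_6<\frac2\pi\mathcal K(\sqrt{0.9})<1.65$, and the level of an attack is $\epsilon=\max\{\|\Delta D\|,2\|\Delta E\|\}$. For these weights and any stabilizable dynamics, Theorem 3 gives

$$
\|\Delta k\|\le\frac{0.671\,(1.65\,\epsilon\|d\|+\|\Delta d\|)}{1-\epsilon}\qquad(\epsilon<1).
$$

In that example $d=0$, and the attacker's target offset $(0.5316,0,-0.5316)$ has norm above $0.751$. Every successful attack must therefore satisfy

$$
\max\{\|\Delta D\|,2\|\Delta E\|\}+0.9\,\|\Delta d\|\ge1.
$$

This certificate requires neither the plant matrices nor a Riccati solution.

## VI. Conclusion

The effect of cost manipulation on an LQG policy can be bounded globally, without reference to a stability margin. The worst-case change in the gain scales as the square root of the Riccati solution. The relative sensitivity of the offset is at most $1$ with one input and at most $\Lambda_n(\gamma)$ with several inputs. The first constant is always exact, and the second is exact for even $n$. The exact constant for odd $n$, and the exact multi-input worst case at a fixed positive level, remain open.

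## APPENDIX

### A. Lemmas

**Lemma 2.** Let $g\ge0$ be even, $2\pi$-periodic, integrable over a period, and convex on $(0,2\pi)$. For real $t_1,\dots,t_p$, put $V(\theta)=\sum_jg(\theta-t_j)$. Let $V_0$ be this sum for $t_j=2\pi j/p$. Then

$$
\int_0^{2\pi}\tanh(V/2)\,d\theta\le\int_0^{2\pi}\tanh(V_0/2)\,d\theta.
$$

*Proof.* For $y\ge0$, we have $\tanh(y/2)=\int_0^\infty\min\{y,c\}\,\omega(c)\,dc$, where $\omega(c)=-\frac{d^2}{dc^2}\tanh(c/2)\ge0$. Since $\int V=\int V_0$, it suffices to show $\int(V-c)_+\ge\int(V_0-c)_+$ for each $c$.

The function $V_0$ is even, $2\pi/p$-periodic, and convex on $(0,2\pi/p)$. Up to a null set, $\Omega_0=\{V_0>c\}$ is therefore a union of $p$ arcs of a common length $h$, centered at the points $2\pi j/p$. It is enough to find a set $\Omega$ of measure $ph$ with $\int_\Omega V\ge\int_{\Omega_0}V_0$. This is trivial if $ph$ is $0$ or $2\pi$, so assume $0<ph<2\pi$.

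Order the points within one period, and extend them by $t_{j+p}=t_j+2\pi$. Let $(v_j)$ minimize $\sum_{j=1}^p(v_j-t_j)^2$ subject to

$$
v_{j+p}=v_j+2\pi,\qquad v_{j+1}-v_j\ge h.
$$

Let $\Omega$ be the union of the closed arcs of length $h$ centered at the $v_j$. Put $\Phi(t)=\int_\Omega g(\theta-t)\,d\theta$.

Consider a maximal block $i_0,\dots,i_1$ of consecutive indices whose gaps $v_{j+1}-v_j$ all equal $h$. It has at most $p$ indices. We may move any initial part of it slightly to the left, or the whole block slightly to the right, together with its periodic copies. Optimality thus gives

$$
\sum_{j=i_0}^iv_j\le\sum_{j=i_0}^it_j\qquad(i_0\le i\le i_1),
$$

with equality for $i=i_1$. So within the block, the $t_j$ are majorized by the $v_j$ and lie in $[v_{i_0},v_{i_1}]$.

On that interval $\Phi$ is concave. Indeed, $\Phi(t)=\int g-\int_{\Omega^c}g(\theta-t)\,d\theta$, and the interval does not meet $\Omega^c$. Karamata's inequality on each block gives

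$$
\int_\Omega V=\sum_{j=1}^p\Phi(t_j)\ge\sum_{j=1}^p\Phi(v_j)=\sum_{i=0}^{p-1}\sum_{j=1}^pg_h(v_{j+i}-v_j),
$$

where $g_h(y)=\int_{-h/2}^{h/2}g(y+s)\,ds$.

For $1\le i<p$, the differences $v_{j+i}-v_j$ have mean $2\pi i/p$. They lie in $[h,2\pi-h]$, where $g_h$ is convex. As in Fejes Tóth's classical energy argument, Jensen's inequality bounds the double sum below by $p\sum_ig_h(2\pi i/p)=\int_{\Omega_0}V_0$. ∎

**Lemma 3.** For a modulus $\kappa$ with nome $q$, put $\xi_q(\theta)=\kappa\operatorname{sn}^2(\mathcal K(\kappa)\theta/\pi;\kappa)$. This function is even and $2\pi$-periodic, and it increases from $0$ to $\kappa$ on $[0,\pi]$. For every integer $N\ge1$,

$$
\Big(\frac{d\xi_q}{d\theta}\Big)^2=\Big(\frac{2\mathcal K(\kappa)}{\pi}\Big)^2\xi_q(\kappa-\xi_q)(1-\kappa\xi_q), \tag{13}
$$

$$
b_{\xi_q(\tau)}(\xi_q(\theta))^2=\xi_q(\theta-\tau)\,\xi_q(\theta+\tau),\qquad b_\kappa(\xi_q(\theta))=-\xi_q(\theta+\pi), \tag{14}
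$$

$$
\prod_{j=0}^{N-1}\xi_q(\theta+2\pi j/N)=\xi_{q^N}(N\theta), \tag{15}
$$

$$
\sqrt q\le\kappa\le4\sqrt q. \tag{16}
$$

Moreover, $g=-\log\xi_q$ satisfies the hypotheses of Lemma 2.

*Proof.* These are classical facts about Jacobi's functions [19, Ch. XXII]. Equation (13) is the differential equation of $\operatorname{sn}$. The first part of (14) is the addition formula

$$
\operatorname{sn}(a+b)\operatorname{sn}(a-b)=\frac{\operatorname{sn}^2a-\operatorname{sn}^2b}{1-\kappa^2\operatorname{sn}^2a\operatorname{sn}^2b}.
$$

The second part is its case $\tau=\pi$, since $b_\kappa\le0$ on $[0,\kappa]$.

Jacobi's product formula reads

$$
\xi_q(\theta)=\sqrt q\,|1-e^{i\theta}|^2\prod_{j\ge1}\frac{|1-q^{2j}e^{i\theta}|^4}{|1-q^{2j-1}e^{i\theta}|^4}.
$$

It gives (15), because $\prod_{j=0}^{N-1}(1-ye^{2\pi ij/N})=1-y^N$. It also shows that $\xi_q$ has geometric mean $\sqrt q$ and that $\xi_q(\pi)\le4\sqrt q$. This gives (16).

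Finally, $g$ is positive with only logarithmic singularities. By (13), its second derivative is $2\kappa(\mathcal K(\kappa)/\pi)^2(1/\xi_q-\xi_q)>0$. ∎

### B. Proof of Proposition 2

Put $N=n+1$, and write $\operatorname{avg}$ for the mean over $\theta\in[0,2\pi]$. Assume $|f|\le1$ on $\mathbb T$.

*Step 1: a change of measure.* Let

$$
\psi=\frac{f}{1-\kappa\zeta},\qquad\mathcal B=\zeta\,b_\kappa\prod_{j=1}^nb_{\alpha_j}b_{\bar\alpha_j}.
$$

On $\mathbb T$, we have $f\prod_jb_{\alpha_j}=\zeta^np/\prod_j(1-\bar\alpha_j\zeta)^2$, which is analytic. The same holds with $\bar f$ in place of $f$. Also $b_\kappa/(1-\kappa\bar\zeta)=\zeta/(1-\kappa\zeta)$ on $\mathbb T$. Hence both $\mathcal B\psi$ and $\mathcal B\bar\psi$ extend to analytic functions that vanish at $0$.

It follows that $\int\mathcal B^j\psi\,d\sigma=0$ for every integer $j\ne0$. For $0<s<1$, the weight

$$
\omega_s=\operatorname{Re}\frac{1+s\mathcal B}{1-s\mathcal B}=\sum_{j\in\mathbb Z}s^{|j|}\mathcal B^j
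$$

is positive on $\mathbb T$. Therefore

$$
\Big|\int\psi\,d\sigma\Big|=\Big|\int\psi\,\omega_s\,d\sigma\Big|\le\int\frac{\omega_s}{|1-\kappa\zeta|}\,d\sigma. \tag{17}
$$

*Step 2: moving to the segment $[0,\kappa]$.* On $\mathbb T$, we have $|1-\kappa\zeta|^{-1}=(1-\kappa\zeta)^{-1/2}(1-\kappa/\zeta)^{-1/2}$. The moments of the arcsine law give

$$
(1-\kappa/\zeta)^{-1/2}=\frac1\pi\int_0^\kappa\frac{dx}{(1-x/\zeta)\sqrt{x(\kappa-x)}}.
$$

For any analytic $\varphi$, Cauchy's formula and (13) then yield

$$
\int\frac{\varphi\,d\sigma}{|1-\kappa\zeta|}=\frac1\pi\int_0^\kappa\frac{\varphi(x)\,dx}{\sqrt{x(\kappa-x)(1-\kappa x)}}=\frac{2\mathcal K(\kappa)}{\pi}\operatorname{avg}\varphi(\xi_q(\theta)).
$$

Apply this to $\varphi=(1+s\mathcal B)/(1-s\mathcal B)$. On $[0,\kappa]$, we have $\mathcal B(x)=x\,b_\kappa(x)\prod_j|b_{\alpha_j}(x)|^2\le0$. Letting $s\to1$ in (17), we obtain

$$
\Big|\int\psi\,d\sigma\Big|\le\frac{2\mathcal K(\kappa)}{\pi}\operatorname{avg}\frac{1-|\mathcal B(\xi_q(\theta))|}{1+|\mathcal B(\xi_q(\theta))|}. \tag{18}
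$$

*Step 3: the worst position of the poles.* The number $|b_\alpha(x)|$ is an increasing function of the hyperbolic distance between $\alpha$ and $x$. Nearest-point projection onto the geodesic segment $[0,\kappa]$ does not increase hyperbolic distances.

Let $\xi_q(\tau_j)$ be the projection of $\alpha_j$. By (14),

$$
|\mathcal B(\xi_q(\theta))|\ge\xi_q(\theta)\,\xi_q(\theta+\pi)\prod_{j=1}^n\xi_q(\theta-\tau_j)\,\xi_q(\theta+\tau_j)=e^{-V(\theta)},
$$

where $V$ is a sum of $2N$ translates of $g=-\log\xi_q$. The average in (18) is thus at most $\operatorname{avg}\tanh(V/2)$. By Lemma 2, it is at most $\operatorname{avg}\tanh(V_0/2)$, where $V_0$ corresponds to $2N$ equally spaced points.

*Step 4: evaluation.* Put $y=\xi_{q^N}(N\theta)\in[0,\ell]$. By (15) and (14),

$$
e^{-V_0}=y\,\frac{\ell-y}{1-\ell y},\qquad\text{so}\qquad\tanh(V_0/2)=\frac{1-2\ell y+y^2}{1-y^2}.
$$

Using (13) for the modulus $\ell$,

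$$
\operatorname{avg}\tanh(V_0/2)=\frac1{2\mathcal K(\ell)}\int_0^\ell\frac{(1-2\ell y+y^2)\,dy}{(1-y^2)\sqrt{y(\ell-y)(1-\ell y)}}=\frac{\pi}{2\mathcal K(\ell)}.
$$

The last equality holds because the integrand has the primitive $2\arctan\sqrt{y(1-\ell y)/(\ell-y)}$. Substitution in (18) proves (8).

*Step 5: equality for even $n$.* Take $a_j=\xi_q(j\pi/N)$ for $j=1,\dots,n$. On $\mathbb T$, the function $f=\Theta_o/\Theta_e$ has modulus one, and it has the required form with $\alpha_j=a_j$.

Let $\mathcal Y=\zeta\Theta_e^2$, a Blaschke product of degree $N$. Since $N$ is odd, (14) and (15) give, at $\zeta=\xi_q(\theta)$,

$$
\mathcal Y=\xi_{q^N}(N\theta),\qquad b_\kappa\Theta_o^2=-\xi_{q^N}(N\theta+\pi)=b_\ell(\mathcal Y). \tag{19}
$$

Differentiate the first identity and use (13) on both sides. With $\mathcal Y_\zeta=d\mathcal Y/d\zeta$, we get

$$
\mathcal K(\kappa)^2\,\mathcal Y_\zeta^2\,\zeta b_\kappa(1-\kappa\zeta)^2=N^2\mathcal K(\ell)^2\,\mathcal Y\,b_\ell(\mathcal Y)(1-\ell\mathcal Y)^2.
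$$

By (19), $\mathcal Y\,b_\ell(\mathcal Y)=\zeta b_\kappa\Theta_e^2\Theta_o^2$. These identities between rational functions hold on an interval, and hence everywhere. Canceling $\zeta b_\kappa$ and taking square roots gives, with a fixed sign,

$$
\frac{f}{\zeta(1-\kappa\zeta)}=\frac{\Theta_e\Theta_o}{\mathcal Y(1-\kappa\zeta)}=\pm\frac{\Lambda_n}{N}\cdot\frac{\mathcal Y_\zeta}{\mathcal Y(1-\ell\mathcal Y)}.
$$

The last fraction is the logarithmic derivative of $\mathcal Y/(1-\ell\mathcal Y)$. This function has $N$ zeros and no poles in the closed disc. The argument principle gives

$$
\int_{\mathbb T}\frac{f}{1-\kappa\zeta}\,d\sigma=\pm\Lambda_n.
$$

Finally, (19) at $\theta=\pi$ gives $\kappa\,\Theta_e(\kappa)^2=\ell$. Since $b_a(\kappa)$ is positive and decreasing in $a\in(0,\kappa)$, we also have $\Theta_o(\kappa)\ge\Theta_e(\kappa)>0$. ∎
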